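# The Limits of Histogram Thompson Sampling for Adaptive Sensor Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the policy of Grant et al. (2019) for placing $U$ sensors on an interval, namely Thompson sampling with independent Gamma priors on the bins of a histogram. For $K$ bins and a prior mean above the largest event rate, we determine its worst-case regret over $T$ rounds up to logarithmic factors. The regret is $K+T/K$ for one sensor and $K+T/\sqrt K$ for three or more. In the latter case $T^{2/3}$ is the best rate on a fixed mesh, and it requires about $T^{2/3}$ bins. With three or more sensors, the recommended cube-root rebinning has regret $\tilde\Omega(T^{16/21})$ for every choice of hyperparameters. Faster rebinning with an optimistic prior restores $\tilde O(T^{2/3})$.

## 1 Introduction

This paper concerns a decision-maker who repeatedly senses up to $U$ subintervals of $[0,1]$, pays for the length sensed, and is rewarded for the Poisson events detected. Grant et al. (2019) introduced the problem and proposed Thompson sampling (TS) on a histogram with about $t^{1/3}$ bins in round $t$. They state an $\tilde O(T^{2/3})$ bound on its Bayesian regret. We ask how far this rate can be improved by tuning the mesh and the prior.

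There is reason to expect an improvement. On a fine mesh an optimistic prior acts as an exploration bonus, and with one sensor we show that this gives regret $\tilde O(\sqrt T)$.

With three sensors there is an obstruction. A sensor that is temporarily spare explores many small features, and it abandons unlucky features sooner than lucky ones. On average the features are therefore underestimated. These biases add up, whereas the independent Thompson perturbations largely cancel. A region containing the features can then be rejected for the rest of the horizon, although the optimal action covers it.

Section 2 discusses earlier work and Section 3 describes the model and policy. Section 4 proves the regret bounds, with the supporting lemmas proved in the appendix.

### 1.1 Principal Contributions

We give: (i) matching upper and lower regret bounds for histogram TS at every polynomial mesh size, for $U=1$ and $U\ge3$; (ii) an example on which cube-root rebinning misses the $T^{2/3}$ rate whatever the hyperparameters; (iii) a rebinning rate and prior that attain $\tilde O(T^{2/3})$ for every bounded rate function; and (iv) an example of linear regret for the prior in the original experiments.

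## 2 Related Work

Grant et al. (2020) and Grant and Szechtman (2021) analyse upper confidence bound policies for related Poisson sensing problems. Mutný and Krause (2021) apply posterior sampling to Cox processes. We know of no previous lower bound or frequentist upper bound for the histogram policy.

Zhang and Combes (2021) show that combinatorial TS can be trapped when its prior underestimates a sum of many arms. Our Theorem 3(ii) adapts that mechanism. Our main lower bounds need another, since they hold even when the prior overestimates every bin.

The closest idea is due to Hamidi and Bayati (2020), who defeat linear TS by stacking many slightly biased blocks. They create the bias by presenting a designed sequence of action sets. Here the action sets cannot be designed, so a time-invariant rate function must lead the policy through the required stages.

That adaptive sampling biases sample means downwards was shown by Nie et al. (2018) and Shin et al. (2019). Chen and Lu (2025) and Wang et al. (2026) quantify the bias of index policies through the correlation between sample size and sample mean. Lemma 5 uses the same correlation, pathwise, for many arms under TS. Exploration by optimistic initial values is classical (Even-Dar and Mansour, 2001), as is the chaining with brackets used in Lemma 2 (Ossiander, 1987).

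## 3 Model and policy

### 3.1 Reward and regret

Fix $0<C<\Lambda$. In each round, events arise from an independent Poisson process with rate $\lambda:[0,1]\to[0,\Lambda]$. The action $A_t$ is a union of at most $U$ intervals, and the events in it are observed. Put
$$r(A)=\int_A(\lambda-C),\qquad r^*=\sup_A r(A),\qquad \mathrm{Reg}(T,\lambda)=\sum_{t\le T}\mathbb E\,[r^*-r(A_t)],$$
and $\mathrm{Reg}(T)=\sup_\lambda \mathrm{Reg}(T,\lambda)$.

### 3.2 Inference

Round $t$ uses $K_t$ equal bins. Fix $\gamma\in(0,1)$. A *fixed mesh* has $K_t=K\asymp T^\gamma$. Under *rebinning*, $K_t\asymp t^\gamma$ and every change is a doubling. We write $K$ for the current number of bins.

Let $\psi_k$ be the average of $\lambda$ on bin $k$. The *count* $N_k$ is the number of earlier rounds that sensed this bin. Its *exposure* is $s_k=N_k/K$.

We generate the data from independent Poisson processes $\Pi_1,\Pi_2,\dots$ of rate $\lambda$, called *layers*. The $n$th sensing of a location reveals $\Pi_n$ there, which leaves the law of the observations unchanged. Let $H_k(n)$ count the points of the first $n$ layers in bin $k$, and put $S_k(n)=H_k(n)-\psi_kn/K$.

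### 3.3 Thompson sampling

Given $\alpha,\beta>0$, put $b_k=\beta+s_k$. The policy draws independent variables
$$\tilde\psi_k\sim\mathrm{Gamma}(\alpha+H_k(N_k),\,b_k),\qquad\text{with mean }\hat\psi_k=(\alpha+H_k(N_k))/b_k .$$
It plays the feasible union of bins that maximises the resulting sampled reward $\tilde r_t$.

The draws may be truncated at $\lambda_{\max}\in[\Lambda,\infty]$. We implement truncation by rejection, and $\tilde\psi_k$ always denotes the first proposal. Grant et al. introduce truncation only for their analysis.

The *weight* of a set $I$ of bins is $w(I)=\sum_{k\in I}(\psi_k-C)=Kr(I)$. Define $\tilde w$ and $\hat w$ likewise.

Throughout, $T$ is large and $\ell=\log T$. Constants, including $c$ and $c'$, may depend on $\alpha,\beta,C,\Lambda,U$ and the schedule. A tilde on $O,\Omega,\Theta$ hides powers of $\ell$.

### 3.4 Action selection

Call the maximal sensed intervals *components* and the maximal unsensed intervals *holes*. A hole between two components is *interior*. The *depth* of an interval $I$ is $-\tilde w(I)$. The *price* $\pi$ of a round is the maximum of $-\tilde w(I)$ over sensed intervals and $\tilde w(I)$ over unsensed intervals.

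**Lemma 1.** *For an action maximising $\tilde w$, every end segment of a component has $\tilde w\ge0$, and every unsensed interval adjacent to a component has $\tilde w\le0$. If $\pi>0$, there are exactly $U$ components, each with $\tilde w\ge\pi$, and each of the $U-1$ interior holes has depth at least $\pi$.*

## 4 Regret Bounds

**Theorem 1.** *Take a fixed mesh, $\lambda_{\max}=\infty$ and $\alpha/\beta>\Lambda$. Then*
$$\mathrm{Reg}(T)=\begin{cases}\tilde\Theta(K+T/K),&U=1,\\ \tilde\Theta(K+T/\sqrt K),&U\ge3.\end{cases}$$
*The lower bounds need only $\alpha/\beta>C$.*

**Theorem 2.** *Under rebinning with $U\ge3$, for all $\alpha,\beta>0$ and $\lambda_{\max}\in[\Lambda,\infty]$,*
$$\mathrm{Reg}(T)=\tilde\Omega\big(T^{2(1-\gamma^2)/(2+\gamma)}\big).$$
*The same bound holds for the Bayesian regret under one law of $\lambda$ that does not depend on $T$. For $\gamma=1/3$ the exponent is $16/21$.*

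**Theorem 3.** *Under rebinning the following hold.*

*(i) If $\lambda_{\max}=\infty$ and $\alpha/\beta>\Lambda$, then for every $U$, $\mathrm{Reg}(T)$ is $\Omega(T^\gamma)$ and $\tilde O(T^\gamma+T^{2-2\gamma})$. In particular it is $\tilde\Theta(T^{2/3})$ for $\gamma=2/3$.*

*(ii) If $U=1$ and $\alpha/\beta\le C$, then for any truncation some fixed step function $\lambda$ has $\mathrm{Reg}(T,\lambda)=\Omega(T)$.*

The experiments of Grant et al. (2019) take $\alpha/\beta=C$. They describe their regret bound as independent of the prior, and Theorem 2 refutes it in that generality. Their proof uses the posterior-matching identity of Russo and Van Roy (2014), which requires the samples to be true posterior draws. No law of $\lambda$ has i.i.d. bin averages with the same nondegenerate distribution on two successive meshes, because averaging halves the variance. Our results do not conflict with that identity on a fixed mesh with a matching prior.

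### 4.1 Upper bounds

For an interval $I$ of bins, define
$$B(I)=\sum_{k\in I}\frac1{b_k},\qquad D(I)=1+\sum_{k,k+1\in I}|\log b_{k+1}-\log b_k| .$$
Thus $D$ measures how unevenly $I$ has been sensed.

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-T^{-10}$ on which, for all rounds, bins and intervals,*
$$\max(|\tilde\psi_k-\psi_k|,|\hat\psi_k-\psi_k|)\le\ell^2\big(\sqrt{\psi_k/b_k}+1/b_k\big),\tag{1}$$
$$|\tilde w(I)-\hat w(I)|\le\ell^2\sqrt{B(I)},\tag{2}$$
$$\Big|\tilde w(I)-w(I)-\sum_{k\in I}\frac{\alpha-\beta\psi_k}{b_k}\Big|\le\ell^3\sqrt{B(I)D(I)} .\tag{3}$$

If $\alpha-\beta\lambda\ge2\kappa>0$ everywhere, then (3) gives
$$\kappa B(I)-\ell^7D(I)\le\tilde w(I)-w(I)\le2\alpha B(I)+\ell^7D(I).\tag{4}$$

**Lemma 3.** *Suppose that, outside $q$ exceptional rounds, every component of $A_u\cap I$ has contained one of $p$ fixed bins. Suppose the exceptional rounds sensed each bin of $I$ at least $n_0\ge0$ times. Then $D(I)=O(1+p\ell+q/(K+n_0))$.*

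**Lemma 4.** *Without truncation, on $\mathcal G$, for all $t\le T$,*
$$\Big|\sum_{u\le t}\big(\tilde r_u(A_u)-r(A_u)\big)\Big|=\tilde O(K_t+t/K_t).$$

**Proof of the upper bounds in Theorems 1 and 3(i).** The rewards, samples and sums below have second moments $O(T^4)$, so the complement of $\mathcal G$ is negligible in expectations.

Rounding an action outwards to the mesh costs at most $2CU/K_t$. Lemma 3 always gives $D=O(1+t/K_t)$. Applying (4) to the best action on the mesh yields
$$\tilde r_t(A_t)\ge r^*-\tilde O(1/K_t+t/K_t^2).$$
With Lemma 4 this gives
$$\mathrm{Reg}(t,\lambda)=\tilde O(K_t+t^2/K_t^2),\tag{5}$$
which is the upper bound in Theorem 3(i).

*Fixed mesh, any $U$.* Write $\rho_t=\mathrm{Reg}(t,\lambda)$ and $t_0=\lceil K^{3/2}\rceil$. By (5), $\rho_t=\tilde O(K)$ for $t\le t_0$. For later rounds we compare the policy with its own past. All past actions remain available, so
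$$\tilde r_{t+1}(A_{t+1})\ge\frac1t\sum_{u\le t}\tilde r_{t+1}(A_u)=\frac1t\sum_{u\le t}r(A_u)+\frac1t\sum_ks_k(\tilde\psi_k-\psi_k).$$
We have $s_k(\hat\psi_k-\psi_k)=S_k(N_k)+\alpha-\beta\hat\psi_k$, and $\sum_kS_k(N_k)$ is a mean-zero martingale. Hence the last sum has expectation at least $-\tilde O(K)$. With $e_t=\mathbb E[\tilde r_t(A_t)-r(A_t)]$, we obtain
$$\frac{\rho_{t+1}}{t+1}\le\frac{\rho_t}{t}+\tilde O\Big(\frac K{t^2}\Big)+\frac{e_{t+1}}{t+1}.$$
Summation by parts and Lemma 4 give $\rho_T/T=\tilde O(K/t_0+1/K)=\tilde O(K^{-1/2})$ for $T>t_0$.

*Fixed mesh, $U=1$.* By Lemma 4 it suffices to show $\tilde r_t(A_t)\ge r^*-\tilde O(1/K)$. This is immediate if the best action on the mesh is empty. Otherwise, track an interval $I$, initially that best action. Whenever $A_t$ meets $I$ but misses its middle bin, replace $I$ by $I\cap A_t$. This at least halves $I$, so it happens $O(\ell)$ times.

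Every past action that meets the current $I$ contains the bin of $I$ nearest to one of the middle bins used so far. Lemma 3 therefore gives $D(I)=O(\ell^2)$. Each replacement discards at most two intervals. They have $\tilde w\le0$ by Lemma 1, and hence $w\le O(\ell^9)$ by (4). So $\tilde w(I)$ is always at least the best true weight minus $O(\ell^{10})$, and $\tilde w(A_t)\ge\tilde w(I)$. ∎

### 4.2 The bias left by exploration

Both main lower bounds use the following setting. On a mesh $K$, fix $V\ge T^c$ disjoint intervals, called *islands*. Each has $L$ bins and the same expected number $m\asymp L/K$ of events per round. Given $n_*\le T$, put
$$a=mn_*,\qquad\sigma=mK/\sqrt a,\qquad\zeta_j=(\tilde w(j)-w(j))/\sigma .$$
We call $\zeta_j$ the *score* of island $j$. Let the deterministic parameters $z,R,Q$ satisfy
$$z\asymp\sqrt\ell,\qquad Re^{-z^2/2}=\tilde\Theta(n_*),\qquad Q=\tilde O(Vn_*),\qquad Q=o(R).$$
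Assume also that $L\le\sqrt a/\ell^3$ and $\beta mK\le\alpha L+O(1)$.

Fix a round $t_1$. Let $\mathcal J$ be a set of islands determined by the first $t_1$ rounds. Each later round is labelled *open* or *closed*, using only the past and the samples outside the islands.

**Lemma 5.** *Outside an event of probability $o(1)$, the following holds for every $t\in[t_1+R,T]$. Suppose rounds $t_1+1,\dots,t$ use mesh $K$, and that:*

*(a) $\mathcal J$ omits only $\tilde O(1)$ islands. After round $t_1$, the counts within each island of $\mathcal J$ differ by at most $K/L$, are $\tilde\Omega(n_*)$, and lie in $[\ell^{10}/m,\,n_*/\ell^{10}]$. Thereafter each such island is sensed wholly or not at all.*

*(b) At most $Q$ of the rounds $t_1+1,\dots,t_1+R$ have $\max_{j\in\mathcal J}\zeta_j>z+1/z$.*

*(c) At most $\ell R$ rounds in $(t_1,t]$ are open. Apart from at most $Vn_*\ell^{-20}$ island–round pairs, an island $j\in\mathcal J$ is sensed only in open rounds with $\zeta_j>z-1/z$.*

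*Then after round $t$,*
$$\sum_{j\in\mathcal J}(\hat w(j)-w(j))\le-V\sigma/z .$$

In both constructions the islands are separated and flanked by $V+1$ *gaps* of negative weight. Together these form an interval $F$, the *comb*. The optimal action senses the comb, but the policy keeps a hole there.

### 4.3 Lower bound under rebinning

**Proof of Theorem 2.** Put $\mu=3\gamma/(2+\gamma)$ and $\nu=\gamma(1+2\gamma)/(2+\gamma)$. Then
$$\mu+\nu=2\gamma,\qquad3\nu=(1+2\gamma)\mu,\qquad\gamma\mu<\nu<\gamma<\mu .$$
Choose a coarse mesh $K_c$ that is first used in round $t_0+1$, where $t_0\asymp\ell^{13}T^\mu$. Choose a fine mesh $K_f\asymp T^\nu$ that is used exactly in rounds $t_1+1,\dots,t_2$, where $R=t_2-t_1\asymp K_f^{1/\gamma}$. Such a mesh exists within any sufficiently long bounded run of consecutive meshes. Note that $t_2=o(T)$.

Call the bins of $K_f$ *cells*. In this proof, weights on every mesh are measured as $K_f$ times reward. Fix $d>0$ with $3d<C$ and $C+11d\le\Lambda$. Set
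$$2V+2=K_f/K_c,\quad n_*=\ell^{10}t_0,\quad z^2=2\log(R/n_*),\quad\xi=\ell^4\sqrt{K_f/t_0}.$$
Define $\eta,\sigma>0$ by $\eta=z\sigma$ and $\sigma^2=(C+d-\eta)K_f/n_*$. Put $\tau=d+\xi+V(\xi+\eta)$ and $\epsilon=V\sigma/(4z)$. The choice of exponents gives
$$V\ge T^c,\quad R/t_0\asymp V^{1/\gamma},\quad V\xi=o(1),\quad\xi\ll\epsilon=\tilde\Theta(1),\quad K_T/t_0=o(\sigma/z).\tag{6}$$

The rate is $C+10d$ except on the following features, which lie at constant distances from each other and from $0$ and $1$.

- One bin of $K_c$ has cells that alternate between rate $C-d-\xi$ (gaps) and rate $C+d-\eta$. Its first $2V+1$ cells form the comb $F$, so $w(F)=-\tau$.
- There are $U-2$ *references*, each a cell of weight $-d$.
- There are $U-1$ *late features*, each a half-cell of weight $-(\tau+\epsilon)$.

We analyse the untruncated policy. On the event we construct, all samples are below $\Lambda$, so truncation changes nothing.

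*Rounds up to $t_0$.* Every bin has rate in $[C+3d,C+10d]$. Consider the samples that would be drawn if everything were always sensed. The probability that some sample of round $t$ falls outside $(C,\Lambda)$ is $O(K_te^{-ct/K_t})$. Choose a constant $t_*$ beyond which these probabilities sum to less than $1/4$.

With probability at least $3/4$, the first $t_*$ layers contain boundedly many points. Given such layers, the samples of the first $t_*$ rounds all fall in $(C,\Lambda)$ with probability bounded below, independently of later samples. Hence, with probability at least a constant $c>0$, the policy senses $[0,1]$ in every round up to $t_0$. We intersect this event with $\mathcal G$ and the event of Lemma 5.

*Rounds in $(t_0,t_1]$.* Bins within the chosen coarse bin have rate $C-(\xi+\eta)/2$, and their errors are $o(\xi)$ by (1). All other samples exceed $C$. So exactly that coarse bin is left unsensed.

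*Structure after $t_1$.* Every exposure is at least $t_0/K_T\ge T^c$, so every sampled bin weight has the correct sign. By Lemma 1, endpoints of components inside $(0,1)$ occur only at sign changes. No hole can contain a background stretch of constant length, so every hole lies within a feature.

By (3) with $D=1$, the sampled weight of each gap, island, reference and late feature that is a union of current bins has error $o(\xi)$. An island together with an adjacent gap therefore has negative sampled weight, and cannot end a component. So, unless $F$ is wholly sensed, its sensed parts are single islands. The price is positive, since some adjacent island and gap are both sensed or both unsensed.

*Rounds in $(t_1,t_2]$.* The late features still lie in bins of positive weight. There are $U-1$ holes and only $U-2$ references, so $F$ is not wholly sensed. References have count at least $t_1$, so their depths are $d+o(\sigma/z)$.

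If island $j$ is sensed, then $F$ contains two holes and some reference is sensed. Lemma 1 then gives $\zeta_j>z-1/z$. If no island is sensed, then the references are holes, and Lemma 1 gives $\max_j\zeta_j\le z+1/z$.

By (1), an island whose count exceeds $\ell^5n_*$ has score below $1$ and is not sensed. Lemma 5 therefore applies with $L=1$, all rounds open, and $Q=O(V\ell^5n_*)=o(R)$. After round $t_2$ the islands have total error at most $-4\epsilon$.

The gaps have seen exactly the first $t_0$ layers. By Chebyshev's inequality, their data contribute a total error $\tilde O(\sqrt V\sigma)=o(\epsilon)$, outside an event of probability $o(1)$.

*Rounds after $t_2$.* We show by induction that no part of $F$ is sensed. The prior on the gaps and all later refinements raise $\hat w(F)$ by $O(VK_T/t_0)$, which is $o(\epsilon)$ by (6). The sampling error is $\tilde O(\sqrt V\sigma)$ by (2). Thus $\tilde w(F)\le-\tau-2\epsilon$.

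If $F$ were wholly sensed, the price would exceed the depth of every possible hole. If a single island were sensed, then some late feature would be sensed too. The price would then be at least $\tau+\epsilon-o(\xi)$, which exceeds the island's sampled weight. Both cases contradict Lemma 1.

So one hole is $F$, and the action loses at least $\epsilon/K_f$ against the action that omits just the late features. The regret is $\tilde\Omega(T^{1-\nu})$, and $1-\nu=2(1-\gamma^2)/(2+\gamma)$.

For the Bayesian statement, give mass proportional to $i^{-2}$ to the example for horizon $2^i$. The claim follows because regret is nondecreasing in the horizon. ∎

### 4.4 Lower bound on a fixed mesh

Refinement can no longer hide the competing features, so we use the prior to hide them. It conceals a negative weight of order $V$, spread over $\Theta(K)$ bins, for about $K^2/V$ rounds. Biasing $V$ islands takes about $VK$ rounds. These durations match at $V\approx\sqrt K$.

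**Proof of the $\tilde\Omega(T/\sqrt K)$ bound in Theorem 1.** We may assume $\gamma<2/3$, since otherwise the $\Omega(K)$ bound of Section 4.5 suffices. Fix $\lambda_+\in(C,\min(\Lambda,\alpha/\beta))$. All rates will be at most $\lambda_+$, so (4) applies. Set
$$g=\lceil\ell^{14}\rceil,\quad v=Cg,\quad L=\lceil\ell^{200}\rceil,\quad V=\lfloor\sqrt K/L^3\rfloor,\quad a=L^{7/2},\quad z=\sqrt{\log K}.$$
Define $\eta=z\sigma$ and $\sigma=(CL+v-\eta)/\sqrt a$, so that $\sigma\asymp L^{-3/4}$. Put $\tau=2v+V(v+\eta)$ and $\epsilon=V\sigma/(4z)$. The features are as follows.

- The comb $F$ has gaps of $2g$ bins with rate zero, and islands of $L$ bins. An island has rate $C$ except on an *edge* at each end. Each edge has weight $(v-\eta)/2$ and constant rate in $[(C+\lambda_+)/2,\lambda_+]$.
- There are $U-2$ *references*, each of $g$ bins with rate zero, and so of weight $-v$.
- There are $U-1$ *timers*, each of $\lfloor K/(4U)\rfloor$ bins with constant rate and total weight $-(\tau+\epsilon)$.

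The features are separated and flanked by *pillars* of $\Theta(K)$ bins with rate $\lambda_+$. We have $w(F)=-\tau$, and every subinterval of $F$ has weight in $[-\tau,v]$. Also $n_*=a/m\asymp L^{5/2}K$. With $c$ a small constant, put
$$t_0=\lceil\ell^5\rceil K,\quad s_0=\lfloor L/\ell^{15}\rfloor,\quad t_1=s_0K,\quad t_2=\lfloor cK^2/\tau\rfloor,\quad R=t_2-t_1 .$$
Then $t_2=\tilde\Theta(K^{3/2})=o(T)$. We work on $\mathcal G$ and the event of Lemma 5.

*Step 1: almost everything is sensed until $t_1$.* An interval $I$ of $|I|$ bins has $w(I)\ge-O(v)-2v|I|/L$. For $t\le t_1$ we have $\kappa B(I)\ge3v|I|/L$ and $D(I)=\tilde O(1)$. By (4), every hole has $\tilde O(1)$ bins. So all but $\tilde O(1)$ bins are missed at most $K/L$ times in these rounds.

Let $\mathcal J$ consist of the islands for which this holds on the island and on both adjacent gaps. After $t_0$, (1) shows that the edge bins of these islands have positive sampled weight. It also shows that the bins of their gaps have sampled weight $-C+o(1)$.

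*Step 2: structure after $t_0$.* We maintain inductively that $D=O(\ell^5)$ on each pillar, each timer and each island of $\mathcal J$. This holds after round $t_0$ by Lemma 3. For subintervals $I$ of these sets it gives
$$\kappa B(I)-\ell^{13}\le\tilde w(I)-w(I)\le2\alpha B(I)+\ell^{13}.\tag{7}$$
Bins of rate zero are never underestimated, and $V\ell^{13}=o(\tau)$. So every interval $I$ satisfies
$$\tilde w(I)\ge w(I)-o(\tau).\tag{8}$$

Some island of $\mathcal J$, together with an adjacent gap, is wholly sensed or wholly unsensed. Hence $\pi\ge v/2$. By (7) and Lemma 1, no interior hole lies within a pillar or within an island of $\mathcal J$. By (8), no hole contains half a pillar.

It follows that the sensed part of each pillar is an interval containing its middle bin. Each of the $U-1$ interior holes meets exactly one feature, and its overlap with pillars adds at most $2\ell^{13}$ to its depth.

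Every end segment of an island of $\mathcal J$ has positive sampled weight, by the signs on its edges and (7). Lemma 1 thus forces the island to be sensed wholly or not at all. This gives condition (a) of Lemma 5. By Lemma 3 it also maintains the bound on $D$ for pillars and islands.

For $t\le t_2$ and $c$ small, each timer bin has $\kappa/b_k\ge C-\psi_k$. A hole meeting a timer would then have depth at most $3\ell^{13}<v/2$. So timers are wholly sensed in $(t_0,t_2]$, which maintains their bound on $D$ until $t_2$.

*Step 3: the references.* In each round of $(t_0,t_1]$, some gap adjacent to an island of $\mathcal J$ is wholly sensed, so $\pi\ge1.9v$. The references and their adjoining half-pillars are therefore sensed throughout this period, and they reach exposure $s_0/2$.

After $t_1$, (1) and Lemma 1 show that a hole meeting a reference equals that reference. Each reference has depth in $[v-\delta,v]$, where $\delta=2g\ell^2/s_0=o(\sigma/z)$. Counting holes now shows that some hole meets $F$ in every round of $(t_1,t_2]$.

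*Step 4: condition (b).* Call a round *busy* if it senses a bin of $F$ with exposure below $L^4$. There are at most $Q=2VL^5K$ busy rounds, and $Q=o(R)$.

Take a round in $(t_1,t_2]$ that is not busy. Each sensed bin of $F$ has error $O(\ell^2/L^2)$. A subinterval of $F$ containing $i$ whole gaps has $O((i+1)L)$ bins and weight at most $v-\eta-iv$. So every sensed subinterval of $F$ has sampled weight below $v-\eta/2$. Likewise, every sensed end segment of $F$ has negative sampled weight.

The second fact prevents a component from entering $F$ from outside. A component inside $F$ would use two holes, so some reference would be sensed and $\pi\ge v-\delta>v-\eta/2$. This contradicts the first fact.

Thus $F$ is wholly unsensed and the remaining $U-2\ge1$ holes are references. Hence $\pi\le v$, and every score is at most $z$. This proves (b).

*Step 5: the exceptions in (c).* Consider rounds after $t_1$ in which a hole meets $F$. Suppose a component properly contains an island of $\mathcal J$. By Lemma 1 it contains $i\ge1$ whole gaps, and it contains at most $i+1$ islands.

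This component has an end in $F$. Its segment from that end through its farthest whole gap has $O(iL)$ bins, weight at most $-iv$, and nonnegative sampled weight. Bins of exposure at least $L^2$ contribute error $O(i\ell^2)$. So the other bins contribute error at least $iv/2\ge i+1$.

By (1), the total error available from such bins over all rounds is
$$O\Big(VL\sum_{n<L^2K}\frac{\ell^2}{\sqrt{\beta+n/K}}\Big)=O(VKL^2\ell^2)\le Vn_*\ell^{-20}.$$
These island–round pairs are the exceptions in (c).

In every other case, a sensed island $j\in\mathcal J$ is itself a component. Then two holes meet $F$ and some reference is sensed, so $\zeta_j\ge z-\delta/\sigma>z-1/z$.

Call a round *closed* if at least $U-2$ timers contain an interval of depth at least $0.7\tau$. If $j$ were a component in a closed round, one of those timers would be wholly sensed. This would give $0.7\tau\le\pi\le\tilde w(j)=\tilde O(1)$, which is false. So the round is open.

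*Step 6: the trap.* We now show by induction that a hole meets $F$ in every round after $t_2$. In any such round, some timer is wholly sensed.

Once a timer has been wholly sensed $c't_2$ times, for a large constant $c'$, (7) shows that its depth is at least $0.8\tau$. So $\pi\ge0.8\tau$ in all but $O(t_2)$ of these rounds. When $\pi\ge0.8\tau$, no hole is a reference, and (8) prevents two holes from meeting the same feature. The round is then closed, and the sensed part of each timer consists of end segments.

It follows that only $O(t_2)\le\ell R$ rounds are open, which completes (c). Lemma 3, with $p=2$, $q=O(t_2)$ and $n_0=t_2-t_0$, maintains the bound on $D$ for timers.

Lemma 5 therefore applies after round $t_2$ and after each later round reached by the induction. The islands of $\mathcal J$ have total error at most $-4\epsilon$. The rest of $F$ has error $O(V\delta)+\tilde O(1)$ by (1), and the sampling error is $\tilde O(\sqrt V)$ by (2). So $\tilde w(F)\le-\tau-2\epsilon$ in the next round. Holes elsewhere have depth at most $\tau+\epsilon+3\ell^{13}$. By Lemma 1, $F$ cannot be wholly sensed, which completes the induction.

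A hole meeting $F$ has true weight at least $-\tau$, and every interior hole has true weight at least $-\tau-\epsilon$. Holes at $0$ or $1$ lie in pillars. So each round after $t_2$ loses at least $\epsilon/K=\tilde\Theta(K^{-1/2})$ against the action that omits just the timers. ∎

### 4.5 The remaining lower bounds

**The $\Omega(T/K)$ bound.** Put a rate in $(C,\min(2C,\Lambda))$ on half of one bin, and zero elsewhere. No action on the mesh has positive reward, whereas $r^*\asymp1/K$. ∎

**The $\Omega(K_T)$ bound, for $\alpha/\beta>C$ and either schedule.** Take $\lambda=0$, so the regret is $C$ times the total length sensed. Suppose that, on $\mathcal G$, this length is at most $cK_T$ for a small $c$. Then the average exposure is $O(c)$ in every round after $T/2$.

By Jensen's inequality and (2), $\tilde r_t([0,1])$ is at least a positive constant in those rounds. All samples are $O(\ell^2)$, so each such $A_t$ has length $\Omega(\ell^{-2})$. This is a contradiction, since $T/\ell^2\gg K_T$. ∎

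**Proof of Theorem 3(ii).** Take $0<d<C$ with $C+2d<\Lambda$. Let $\lambda$ equal $C+d$ on $P=[0,\frac14]$, zero on $(\frac14,\frac34)$, and $C+2d$ on $[\frac34,1]$. Then $r^*\ge d/2$, while every interval $[0,y]$ has reward at most $d/4$.

Fix a large $t_*$. With positive probability, the following three events all occur.

1. The layers satisfy (9) of the appendix for every dyadic horizon beyond $t_*$.
2. Each of the first $t_*$ actions is the shortest union of bins containing $P$. This has positive probability given any layers.
3. In every later round $t$, the proposals satisfy (10) with $\ell\asymp\log t$. This has conditional probability at least $1/2$.

Let $q=s_k/b_k$ for the first bin to the right of $\frac34$. We show by induction that, on these events, $q\le\frac13$ and $A_t\supseteq P$ for all $t>t_*$.

By the induction hypothesis the counts are nonincreasing in position, so $D=O(\log t)$. Since $\alpha\le\beta C$, (3) gives
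$$\tilde r_t(I)\le K_t^{-1}\sum_{k\in I}(\psi_k-C)s_k/b_k+o(1).$$
Truncation can only lower the samples, and on $P$ they are all $C+d+o(1)$. Subintervals of $[\frac14,1]$ have sampled reward at most $dq/2+o(1)\le d/6+o(1)$. Hence $A_t$ meets $P$, and so contains it.

If $q\ge\frac14$, extending $P$ beyond $\frac34$ adds at most $(d-C)q/2+o(1)<0$, so $q$ does not increase. Otherwise $q$ increases by $o(1)$ at most. Refinement only lowers $q$. This completes the induction, and every round after $t_*$ loses at least $d/4$. ∎

## 5 Conclusion

On a fixed mesh, histogram TS with an optimistic prior reaches $\tilde O(\sqrt T)$ regret with one sensor, but no better than $T^{2/3}$ with three. Cube-root rebinning does not reach $T^{2/3}$ with three sensors under any hyperparameters. An optimistic prior with $t^{2/3}$ bins does.

These are bounds for the policy, not minimax bounds for the problem. The logarithmic factors in the constructions are very large, so the results do not predict behaviour at the horizons of the original simulations.

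Two gaps remain. For $U=2$ on a fixed mesh, our proofs place the regret between $K+T/K$ and $K+T/\sqrt K$, up to logarithms. Under rebinning with $U\ge3$ and an optimistic untruncated prior, Theorems 2 and 3 place the best exponent between $(\sqrt7-1)/3\approx0.549$ and $2/3$.

## Appendix: Proofs of the lemmas

### Proof of Lemma 1

Trimming or extending a component keeps the action feasible, which gives the first claim.

Let $I$ attain $\pi>0$. Reversing the status of $I$ gains $\pi$ and needs at most one more sensor, so all $U$ sensors are in use. Let $J$ be a component or an interior hole. Reversing $J$ frees a sensor and costs $|\tilde w(J)|$. If $I\not\subseteq J$, we may reverse both, so $|\tilde w(J)|\ge\pi$.

Otherwise write $J=J_1\cup I\cup J_2$ in order. Then
$$\tilde w(J)=\tilde w(J_1\cup I)+\tilde w(I\cup J_2)-\tilde w(I),$$
and the first claim gives the result. ∎

### Proof of Lemma 2

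Apply Bernstein's inequality for Poisson variables, and conditionally on the past for Gamma variables. By a union bound, the following hold with probability at least $1-T^{-10}$, for every mesh, round, interval $J$ and $0\le n\le n'\le T$:
$$\Big|\sum_{k\in J}\big(S_k(n')-S_k(n)\big)\Big|\le c\sqrt{\ell\,\frac{n'-n}K\sum_{k\in J}\psi_k}+c\ell,\tag{9}$$
$$\Big|\sum_{k\in J}(\tilde\psi_k-\hat\psi_k)\Big|\le c\sqrt{\ell\sum_{k\in J}\hat\psi_k/b_k}+c\ell\max_{k\in J}b_k^{-1}.\tag{10}$$
This event is $\mathcal G$. Put $Z_k(n)=S_k(n)/(\beta+n/K)$, so that
$$\hat\psi_k-\psi_k=(\alpha-\beta\psi_k)/b_k+Z_k(N_k).\tag{11}$$
Taking $J$ to be a single bin gives (1) and $\hat\psi_k=O(\ell)$. Then (10) gives (2). For (3) it remains to show that $|\sum_IZ_k(N_k)|\le c\ell^2\sqrt{B(I)D(I)}$.

First suppose that $\log b_k$ has variation at most $1$ on $I$, and let $b=\min_Ib_k$. For $i\ge0$, partition $I$ according to the integer part of $2^i$ times the cumulative variation. These partitions are nested and have at most $2^i+1$ parts. Within a part the counts differ by $O(2^{-i}bK)$. Let $n_k^i$ be the smallest count in the part containing $k$.

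By (9), each part $J$ at level $i+1$ satisfies
$$\Big|\sum_{k\in J}\big(Z_k(n_k^{i+1})-Z_k(n_k^i)\big)\Big|\le c\sqrt{\ell2^{-i}|J|/b}+c\ell/b .$$
Summing over the parts gives $c\sqrt{\ell|I|/b}+c2^i\ell/b$. The same bound with $i=0$ holds for $|\sum_IZ_k(n_k^0)|$.

On a part at level $i$ with extreme counts $n^-\le n^+$, monotonicity of $H_k$ gives
$$|Z_k(N_k)-Z_k(n^-)|\le\frac{H_k(n^+)-H_k(n^-)}b+c2^{-i}\Big(1+\frac{H_k(n^-)}b\Big).$$
By (9), these remainders sum over $I$ to at most $c2^{-i}|I|+c2^i\ell/b$. Stop at $2^i\asymp\sqrt{|I|b}$, after $O(\ell)$ levels. The total is at most $c\ell^2\sqrt{|I|/b}\le c'\ell^2\sqrt{B(I)}$.

A general interval splits into at most $D(I)$ intervals of this kind, and the Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Lemma 3

Assign each component from a non-exceptional round to a fixed bin that it contains. This writes $b_k$ as a sum of $p+1$ positive functions of $k$.

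Of these, $p$ have the form $\beta/(2p)$ plus a unimodal function bounded by $T/K$. Their logarithms have variation $O(\ell)$. The remaining function is at least $\beta/2+n_0/K$ and has variation at most $2Uq/K$. The result follows from
$$\Big|\log\sum_iu_i-\log\sum_iu_i'\Big|\le\max_i|\log u_i-\log u_i'|. \qquad ∎$$

### Proof of Lemma 4

There are $O(\ell)$ meshes, so it suffices to treat the rounds on one mesh $K$, ending at round $t$. By (2) and (11), the sampling and prior terms contribute $\tilde O(1+B(A_u))/K$ in round $u$. Also
$$\sum_uB(A_u)\le K\sum_{n<t}(\beta+n/K)^{-1}=O(K^2\ell).$$
So these terms total $\tilde O(K+t/K)$.

The data terms sum to the change, over these rounds, in
$$G=\frac1K\sum_{n\ge0}\ \sum_{k:N_k>n}Z_k(n).$$
Let the set $\{k:N_k>n\}$ consist of $i_n$ intervals. Every action has at most $U$ components, so $\sum_ni_n\le Ut$. By (9) and Cauchy–Schwarz,
$$|G|\le c\sum_{n<t}\frac{\sqrt{\ell\,i_nn}+\ell\,i_n}{\beta K+n}=\tilde O(\sqrt t+t/K).$$
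Finally, $\sqrt t\le K+t/K$. ∎

### Proof of Lemma 5

We work on $\mathcal G$, and we stop all counts of rounds below if (a) ceases to hold.

*Clocks.* Let the *clock* $x_j$ of island $j$ be $m$ times its smallest count. The number of points of the first $n$ layers on the island can be written as $mn+M_j(mn)$, where the $M_j$ are independent centred unit-rate Poisson processes.

By (a) and (9), the observed total on the island exceeds $x_j+M_j(x_j)$ by $O(\ell)$. The posterior rate parameters of its bins differ by at most $1/L$. Hence
$$1+\frac{\zeta_j}{\sqrt a}=\frac{\Gamma_j}{x_j+h'},\qquad\Gamma_j\sim\mathrm{Gamma}(x_j+M_j(x_j)+h,\,1),\tag{12}$$
where $\alpha L\le h\le\alpha L+O(\ell)$ and $\beta mK\le h'\le\beta mK+O(1)$. In particular $h'\le h+O(1)$.

Put $W_j=M_j(a)/\sqrt a$. Call $j$ *typical* if
$$|M_j(x)|\le z^{1/4}\sqrt x\ \text{ on }[\ell^{10},2a],\qquad|M_j(x)-M_j(a)|\le z^{-1/4}\sqrt a\ \text{ for }|x-a|\le4az^{-3/4}.$$
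The maximal form of Bernstein's inequality, applied on $O(\ell)$ dyadic ranges, shows that $j$ is atypical with probability at most $e^{-cz^{1/4}}$. Call a fraction *negligible* if it is smaller than every power of $1/\ell$. By Markov's inequality, the atypical islands are a negligible fraction with probability $1-o(1)$.

*The chance of a high score.* We use Cramér's theorem (Petrov, 1975, Chapter VIII) in the following form. If $\Gamma\sim\mathrm{Gamma}(q,1)$ and $q\to\infty$, then
$$\mathbb P(\Gamma>q+y\sqrt q)=(1+o(1))(1-\Phi(y))$$
uniformly for $0\le y\le q^{1/7}$. Non-integer shapes are handled by rounding up and down.

For $z'=z\pm1/z$ and clock $x$, the event $\zeta_j>z'$ corresponds in (12) to the standardised threshold
$$y=\frac{z'(x+h')/\sqrt a-M_j(x)+h'-h}{\sqrt{x+M_j(x)+h}} .$$
Let $j$ be typical. The next two estimates are uniform over the permitted values of $h$ and $h'$. For $\ell^{10}\le x\le a(1-4z^{-3/4})$ we have $y\le z-z^{1/4}+o(1)$. For $|x-a|\le4az^{-3/4}$ we have
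$$y=z+\frac{z(x-a)}{2a}-W_j+o(1).$$
Put $x_j^\pm=a+2a(W_j\pm\frac18)/z$. Conditionally on the layers and the past,
$$\mathbb P(\zeta_j>z+1/z)\ge e^{-z^2/2+z/10}\quad\text{if }x_j\le x_j^-,\tag{13}$$
$$\mathbb P(\zeta_j>z-1/z)\le e^{-z^2/2-z/10}\quad\text{if }x_j\in[x_j^+,\,x_j^++a/z].\tag{14}$$

*Most clocks reach $x_j^-$.* Let $I_u$ indicate that $\max_{\mathcal J}\zeta_j>z+1/z$ in round $u$, and let $q_u$ be its conditional probability. The process $\exp\sum_u(q_u/2-I_u)$ is a supermartingale. So, outside an event of probability $1/T$, (b) implies $\sum_uq_u\le2(Q+\ell)$ over the first $R$ rounds.

One of those rounds therefore has $q_u\le2(Q+\ell)/R=o(1)$. The scores are conditionally independent, so in that round
$$\sum_{j\in\mathcal J}\mathbb P(\zeta_j>z+1/z)\le-\log(1-q_u)=\tilde O(Ve^{-z^2/2}).$$
By (13), only a negligible fraction of the islands are typical with $x_j\le x_j^-$. Clocks never decrease, so this remains true afterwards.

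*Few clocks pass $x_j^+$.* Among the first $\ell R$ open rounds, count the island–round pairs in which $j$ is typical, $x_j$ lies in the window of (14), and $\zeta_j>z-1/z$. Whether a round is open does not depend on its island samples. So the expected number of such pairs is $\tilde O(Vn_*)e^{-z/10}$, and with probability $1-o(1)$ there are at most $Vn_*\ell^{-20}$.

By (c), at most $2V\ell^{-19}$ typical islands are sensed more than $n_*/\ell$ times while in the window. The other typical islands have $x_j\le x_j^++a/\ell+m$. Thus, at round $t$, all but $3V\ell^{-19}$ islands are *regular*, meaning that they belong to $\mathcal J$, are typical, and satisfy
$$x_j=a+2a(W_j+\theta_j)/z,\qquad|\theta_j|\le1/7 .$$

By (9) and (10), a clock above $\ell^3a$ forces $\zeta_j<1$. So (c) also gives $\sum_{\mathcal J}x_j\le2V\ell^3a$.

*The bias.* With all sums over $\mathcal J$, write
$$\sum_j\frac{M_j(x_j)}{x_j}=\frac1a\sum_jM_j(x_j)-\sum_jM_j(x_j)\Big(\frac1a-\frac1{x_j}\Big).\tag{15}$$

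Consider the first term on the right. The centred number of events observed on $\mathcal J$ after $t_1$ is a martingale. Stop it before its total conditional variance exceeds $2V\ell^3a$. By Doob's inequality it stays within $\ell^2\sqrt{Va}$ of zero with probability $1-o(1)$. It differs from $\sum_jM_j(x_j)$ by $O(V\ell+V\sqrt a/\ell^4)$, by (a) and (9). The first term is therefore $o(V/(z\sqrt a))$.

In the last sum of (15), a regular island contributes
$$\frac{(2+o(1))(W_j+o(1))(W_j+\theta_j)}{z\sqrt a}.$$
With probability $1-o(1)$ we have $\max_j|W_j|\le\ell$, and the $W_j^2$ of all $V$ islands sum to $(1+o(1))V$. So the regular islands contribute at least $(12/7-o(1))V/(z\sqrt a)$.

Islands with $x_j<a/2$ are a negligible fraction, and by (a) each contributes $\tilde O(1/\sqrt a)$ in absolute value. By Cauchy–Schwarz, the remaining irregular islands contribute in absolute value at most
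$$\frac\ell a\sqrt{3V\ell^{-19}\cdot2V\ell^3a}=o\Big(\frac V{z\sqrt a}\Big).$$
Hence (15) is at most $-\frac32V/(z\sqrt a)$.

Finally, $\hat w(j)-w(j)\le\sigma\sqrt a\,(M_j(x_j)+h)/x_j$, and
$$\sum_jh/x_j=O(V(L+\ell)/a)=o(V/(z\sqrt a)).$$
The lemma follows. ∎
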